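\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\rest}{\mathrm{rest}}

\begin{document}
\sloppy

\title{Ties Cost One Candidate:\\ Condorcet Winning Sets on a Single-Peaked Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median voter theorem guarantees a weak Condorcet winner when votes are
single-peaked total orders. We ask what is left of this guarantee when votes
have ties, in Lackner's model of single-peakedness, and indifferent voters
abstain. We show that every tournament is induced by linearly many
single-peaked top orders. Nevertheless, every election with single-peaked weak
orders has a weakly Condorcet winning set of at most two candidates. More
generally, one can find in polynomial time at most $t$ candidates who together
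hold every challenger to at most a $1/t$ share of the nonabstaining voters.
This is optimal for top orders and weak orders, whereas the optimal share for
total orders and bottom orders is $1/(t+1)$. For weak orders that are
single-peaked on a tree, three candidates suffice for a weakly Condorcet
winning set, but for small shares ties cost a constant factor in the size of
the set.
\end{abstract}

\section{Introduction}

Comparing candidates by majority vote is a basic way to make a group decision,
but the comparisons can be cyclic. The best-known escape is due to
Black~\cite{black}. If the candidates lie on an axis and the votes are
single-peaked total orders, then the favorite of the median voter loses to no
other candidate.

Real ballots often contain ties, for instance because a voter lists a few
candidates and leaves the others unranked. Fitzsimmons and
Hemaspaandra~\cite{fh15} study how such votes change election problems. They
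show that ties can make manipulation hard in electorates that are single-peaked
in the model of Lackner~\cite{lackner}. Separately, they show that two voters
induce the same majority graphs with ties as without. Putting these two topics
together leads to our question: \emph{what does single-peakedness guarantee
about majority comparisons once votes have ties?} It is known that cycles can
occur~\cite{fishburn,fh16,fl}. We are not aware of earlier work that asks what
takes the place of Black's theorem.

We first show that the majority graph retains no structure. Every tournament on
$m\ge2$ candidates is induced by $6m-11$ single-peaked votes whose only ties
are in last place.

Our main result is that Black's guarantee is restored by electing one more
candidate. Following Elkind et al.~\cite{els}, a voter compares a challenger
with a set of candidates by comparing the challenger with his or her favorite
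member of the set. As in the majority graph, indifferent voters abstain. We
prove that for single-peaked weak orders some set of at most two candidates
loses to no challenger. The same price is paid at every threshold $0<\alpha<1$.
To hold all challengers to at most an $\alpha$ share of the nonabstaining
voters, the worst-case number of candidates needed is $\lceil1/\alpha\rceil-1$
for single-peaked total orders and exactly $\lceil1/\alpha\rceil$ for
single-peaked weak orders.

The difficulty comes from the abstentions. If a challenger's support were
measured against the whole electorate, we could break all ties and choose
quantiles of the voters' peaks. But each challenger faces a different group of
nonabstaining voters, this group may be very small, and it depends on the set
that we choose. We use a fixed-point argument to choose the set together with
the voters who will defend it.

Section~\ref{sec:prelim} gives the definitions and the fixed-point lemma.
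Section~\ref{sec:results} has four parts, one for each effect of ties that we
find. Section~\ref{sec:graph} treats majority graphs.
Section~\ref{sec:one} contains the main theorem, the matching lower bound, and
a polynomial-time algorithm. Section~\ref{sec:tree} shows that ties cost a
constant factor when the axis is replaced by a tree, and
Section~\ref{sec:same} shows that on an axis, ties for first place cost
nothing. Sections~\ref{sec:related} and~\ref{sec:open} cover earlier work and
open problems.

\section{Preliminaries}\label{sec:prelim}

An \emph{election} $(C,V)$ has $m\ge1$ candidates and $n\ge1$ voters. The vote
of a voter $v$ is a \emph{weak order} $G_1\succ_v\cdots\succ_v G_r$, where the
nonempty \emph{classes} $G_i$ partition $C$ and candidates in the same class
are tied ($\sim_v$). The vote is a \emph{total order} if every class is a
singleton, a \emph{top order} if every class except possibly $G_r$ is a
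singleton, and a \emph{bottom order} if every class except possibly $G_1$ is a
singleton. We write $a\succ b\succ\rest$ for the top order that \emph{lists}
$a$ and $b$ and ties all other candidates last. The \emph{upper sets} of a vote
are the sets $G_1\cup\cdots\cup G_i$ for $0\le i\le r$.

Unless we say otherwise, $C=\{1,\ldots,m\}$ and the axis is $1<\cdots<m$. A
vote is \emph{single-peaked} if there are no $a<b<c$ with $a\succ b$ and
$c\succ b$. Equivalently, each of its upper sets is an interval of the axis.
This is Lackner's model, which is the one used in~\cite{fh15} and is called
possibly single-peaked in~\cite{fl}.

The \emph{margin} of $a$ over $b$ is the number of voters with $a\succ b$ minus
the number with $b\succ a$. The \emph{induced majority graph} has the edge
$a\to b$ when this margin is positive.

\begin{example}\label{ex:cycle}
Take one vote $1\succ2\succ3$ and two copies of each of $2\succ3\succ1$,
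\ $1\succ\rest$, and $3\succ\rest$. All seven votes are single-peaked top
orders. Candidate $1$ beats $2$ by three votes to two, $2$ beats $3$ by three
votes to two, and $3$ beats $1$ by four votes to three.
\end{example}

\subsection{Winning Sets}

Let $S\subseteq C$ be nonempty. A \emph{challenger} is a candidate $c\notin S$.
Let $N(c,S)$ be the number of voters who \emph{prefer $c$ to $S$}, meaning that
$c\succ s$ for all $s\in S$. Let $N(S,c)$ be the number who \emph{prefer $S$ to
$c$}, meaning that $s\succ c$ for some $s\in S$. The other voters tie $c$ with
their favorite member of $S$ and abstain. We call $S$
\emph{$\alpha$-undominated} if every challenger $c$ satisfies
\[
  N(c,S)\le\alpha\,\bigl(N(c,S)+N(S,c)\bigr).
\]
When some voter does not abstain, we call $N(c,S)/(N(c,S)+N(S,c))$ the
\emph{share} of $c$. Thus $S$ is $1/k$-undominated exactly when
$N(S,c)\ge(k-1)N(c,S)$ for all challengers.

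For total orders nobody abstains, and this is the definition used by Song et
al.~\cite{snl}. A $1/2$-undominated set is a \emph{weakly Condorcet winning
set} in the sense of Kavitha et al.~\cite{kms}. If it has one member, that
member is a \emph{weak Condorcet winner}. Table~\ref{tbl:results} summarizes
our bounds for an axis.

\begin{table}[ht]
\centering
\caption{For each type of single-peaked vote, the least $\alpha$ such that
every election has an $\alpha$-undominated set of size at most $t$. The first
row is known.}
\label{tbl:results}
\medskip
\begin{tabular}{l|c|l}
Votes & Optimal $\alpha$ & Reference\\ \hline
Total orders & $1/(t+1)$ & \cite{black,aefls}; also Theorem~\ref{thm:bottom}\\
Bottom orders & $1/(t+1)$ & Theorem~\ref{thm:bottom}\\
Top orders & $1/t$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
Weak orders & $1/t$ & Theorems~\ref{thm:main} and~\ref{thm:lower}
\end{tabular}
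\end{table}

\subsection{Fixed Points}

We use two classical theorems.
\begin{description}
\item[Kakutani~\cite{kakutani}:] Let $K\subseteq\mathbb R^d$ be nonempty,
compact, and convex. If $\Phi$ assigns to each point of $K$ a nonempty convex
subset of $K$ and has a closed graph, then $z\in\Phi(z)$ for some $z$.
\item[KKM~\cite{kkm}:] Let $K_0,\ldots,K_t$ be closed subsets of a
$t$-dimensional simplex. If every point lies in $K_i$ for some $i$ such that
its $i$th barycentric coordinate is positive, then the sets have a common
point.
\end{description}

A voter with vote $G_1\succ\cdots\succ G_r$ has $r$ \emph{cuts}. For the $i$th
cut $e$ we put $U_e=G_1\cup\cdots\cup G_{i-1}$ and $W_e=U_e\cup G_i$. Cuts of
different voters are regarded as different. A \emph{weighting} gives each cut a
weight $q_e\ge0$ so that the cuts of each voter have total weight~$1$. A cut is
\emph{active} if its weight is positive. The \emph{load} of a candidate and the
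maximum load are
\[
  \ell(c)=\sum_{e:\,c\in U_e}q_e
  \qquad\text{and}\qquad
  T=\max_{c\in C}\ell(c).
\]

\begin{lemma}\label{lem:count}
Fix a weighting, and let $S$ meet $W_e$ for every active cut $e$. Let $H$ be
the total weight of the cuts $e$ such that $S$ meets $U_e$. Then every
challenger $c$ has $N(c,S)\le T$ and $N(S,c)\ge H-T$.
\end{lemma}
\begin{proof}
Suppose that $v$ prefers $c$ to $S$. For every active cut $e$ of $v$, candidate
$c$ is strictly above a member of $W_e$, so $c\in U_e$. Thus $v$ contributes
$1$ to $\ell(c)$, and $N(c,S)\le\ell(c)\le T$.

The cuts $e$ such that $U_e$ meets $S$ and does not contain $c$ have total
weight at least $H-\ell(c)\ge H-T$. Each belongs to a voter who prefers $S$ to
$c$, and each voter accounts for weight at most $1$.
\end{proof}

The next lemma supplies a suitable weighting. It is a variant, for weak orders,
of the Lindahl equilibrium with ordinal preferences of Nguyen and Song
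(see~\cite{snl}). For $x\in\mathbb R^C$ and $D\subseteq C$, we call
$x(D)=\sum_{c\in D}x_c$ the \emph{mass} of $D$.

\begin{lemma}\label{lem:fixed}
For every election with weak orders and every real $M\ge1$, there are a
weighting $q$ and a vector $x\in\mathbb R_{\ge0}^C$ with $x(C)=M$ such that
\begin{enumerate}
\item[(i)] $x(U_e)\le1\le x(W_e)$ for every active cut $e$, and
\item[(ii)] $\ell(c)=T$ for every candidate $c$ with $x_c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs $(x,q)$ with $x\ge0$, $x(C)=M$, and $q$ a weighting form a product of
simplices. Let $\Phi(x,q)$ consist of the pairs $(x',q')$ in this product such
that $x'$ is supported on the candidates of maximum load under $q$, and $q'$ is
supported on the cuts with $x(U_e)\le1\le x(W_e)$.

Since $M\ge1$, every voter has such a cut, namely the first with $x(W_e)\ge1$.
So $\Phi(x,q)$ is a product of nonempty faces, and is nonempty and convex. The
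graph of $\Phi$ is closed: a coordinate that is positive in the limit of a
sequence is eventually positive along it, and the conditions that permit a
positive coordinate are weak inequalities between continuous functions.
Kakutani's theorem gives a fixed point, which satisfies (i) and (ii).
\end{proof}

\section{Results}\label{sec:results}

\subsection{The Majority Graph Becomes Arbitrary}\label{sec:graph}

Without ties, single-peakedness rules out majority cycles.

\begin{theorem}[\cite{black}]\label{thm:black}
The majority graph induced by single-peaked total orders is acyclic. In
particular, there is a weak Condorcet winner.
\end{theorem}

Ties in last place are enough to produce every tournament, even when the axis
is prescribed. Example~\ref{ex:cycle} is the following construction applied to
a 3-cycle.

\begin{theorem}\label{thm:graph}
Let $m\ge2$ and fix the axis $1<\cdots<m$. Every tournament on
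$\{1,\ldots,m\}$ is induced by $6m-11$ single-peaked top orders, with margin
exactly $1$ on every edge. Some tournament cannot be induced by fewer than
$m/4$ single-peaked weak orders.
\end{theorem}
\begin{proof}
For $a<b$, let $g(a,b)=1$ if the tournament has the edge $a\to b$, and let
$g(a,b)=0$ otherwise. Put $f(a,b)=a+b+g(a,b)$. Then $3\le f(a,b)\le2m$, and $f$
is nondecreasing in each argument.

For each $r\in\{4,\ldots,2m\}$ we build a total order in which, for all $a<b$,
we have $a\succ b$ if and only if $f(a,b)\ge r$. We fill its positions from
last to first. Suppose that the candidates not yet placed are $i,\ldots,j$,
with $i<j$. If $f(i,j)\ge r$, then $f(a,j)\ge r$ for all $i\le a<j$, and we
place $j$. Otherwise $f(i,b)<r$ for all $i<b\le j$, and we place $i$. The upper
sets of the resulting order are intervals, so it is single-peaked. Exactly
$f(a,b)-3$ of these $2m-3$ votes have $a\succ b$. They therefore contribute
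$2f(a,b)-2m-3$ to the margin of $a$ over $b$.

Now add the following $4(m-2)$ single-peaked top orders.
\begin{itemize}
\item For $1\le j\le m-2$, two votes $1\succ2\succ\cdots\succ j\succ\rest$.
\item For $3\le j\le m$, two votes $m\succ m-1\succ\cdots\succ j\succ\rest$.
\end{itemize}
For $a<b$, a vote of the first kind has $a\succ b$ if $j\ge a$, a vote of the
second kind has $b\succ a$ if $j\le b$, and in all other cases $a\sim b$. These
votes contribute $2(m-1-a)-2(b-2)$. The total margin of $a$ over $b$ is
\[
  2f(a,b)-2m-3+2(m+1-a-b)=2g(a,b)-1,
\]
as required.

The lower bound is a counting argument in the style of
Stearns~\cite{stearns}. There are $2^{m-1}$ single-peaked total orders. Every
single-peaked weak order can be refined to one of them, by growing each upper
set into the next one candidate at a time. It is then determined by that
refinement and by which consecutive candidates are tied. So there are at most
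$4^{m-1}$ single-peaked weak orders. Smaller profiles can be padded with votes
that tie everyone. Hence if $n$ voters suffice for every tournament, then
$4^{(m-1)n}\ge2^{m(m-1)/2}$, that is, $n\ge m/4$.
\end{proof}

This gives a winner problem whose complexity goes up with ties. A \emph{Kemeny
winner} is a candidate who is first in some total order that maximizes the sum,
over all $a$ placed above $b$, of the margin of $a$ over $b$. For total orders,
deciding whether a given candidate is a Kemeny winner is complete for
$\Theta_2^p$, the class of problems solvable in polynomial time with
logarithmically many NP queries~\cite{hsv}. For single-peaked total orders it
is in P~\cite{bbhh}.

\begin{corollary}
The Kemeny winner problem for unweighted single-peaked top orders is
$\Theta_2^p$-complete, even when the axis is given.
\end{corollary}
\begin{proof}
Given an election with arbitrary total orders, view each vote as a tournament
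and replace it by the $6m-11$ votes of Theorem~\ref{thm:graph}. No margin
changes, so the winners do not change. For membership, find the optimal sum,
which is polynomially bounded, by binary search with an NP oracle. Then ask
whether an order with the given candidate first attains it.
\end{proof}

Erd\H{o}s~\cite{erdos} showed that for every $t$ there is a tournament in which
any $t$ vertices are all beaten by a common vertex. By
Theorem~\ref{thm:graph}, no set of bounded size can therefore be guaranteed to
resist each challenger through a single member. We show next that two members
can always do so together.

\subsection{Size Goes Up by One}\label{sec:one}

\begin{theorem}\label{thm:main}
For every integer $t\ge1$, every election with single-peaked weak orders has a
$1/t$-undominated set of size at most $t$. In particular, it has a weakly
Condorcet winning set of size at most two.
\end{theorem}
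\begin{proof}
Apply Lemma~\ref{lem:fixed} with $M=t$. Partition $[0,t)$ into half-open
segments in axis order, giving candidate $c$ the segment
\[
  [\,x_1+\cdots+x_{c-1},\ x_1+\cdots+x_c\,).
\]
For $j=0,\ldots,t-1$, let $s_j$ be the candidate whose segment contains the
integer $j$, and let $S=\{s_0,\ldots,s_{t-1}\}$. Each $s_j$ has positive mass,
so $\ell(s_j)=T$ by (ii).

Let $e$ be an active cut. Since $W_e$ is an interval of the axis, its segments
form a half-open real interval. By (i) this interval has length at least $1$,
so it contains an integer. Hence $S$ meets $W_e$. Likewise the segments of
$U_e$ form a half-open interval of length at most $1$, which contains at most
one integer. Hence $s_j\in U_e$ for at most one index $j$.

It follows that no active cut is counted twice in $\sum_j\ell(s_j)$, and so the
quantity $H$ of Lemma~\ref{lem:count} is
\[
  H=\sum_{j=0}^{t-1}\ell(s_j)=tT.
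\]
That lemma gives $N(S,c)\ge(t-1)T\ge(t-1)N(c,S)$ for every challenger $c$.
\end{proof}

The same proof works if the candidates lie on a circle and the upper sets are
arcs~\cite{pl}, by reading $[0,t)$ as a circle of circumference $t$. One might
hope to do better on an axis, as one can for total orders. This is not
possible, even for top orders.

\begin{theorem}\label{thm:lower}
For every integer $t\ge1$ and every $\alpha<1/t$, there is an election with
single-peaked top orders that has no $\alpha$-undominated set of size at most
$t$.
\end{theorem}
\begin{proof}
Let $h\ge2$ be an integer, $L=h^2$, and $m=(t+1)L$. For $1\le j\le m$, voter
$j$ casts the single-peaked top order
\[
  j\succ j-1\succ\cdots\succ\max(1,j-L+1)\succ\rest.
\]
Let $1\le|S|\le t$. Assign each voter who lists a member of $S$ to his or her
favorite member. Let $s\in S$ be assigned the most voters, say $b$ of them.
These are the voters $s,\ldots,s+b-1$. At most $tb$ voters are assigned in all,
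and only assigned voters can prefer $S$ to a challenger.

Suppose first that $b\le h$. Split the axis into $t+1$ blocks of $L$
consecutive candidates. Some block $\{c,\ldots,c+L-1\}$ misses $S$. Each of the
voters $c,\ldots,c+L-1$ lists $c$ and puts only members of this block above
$c$. So $N(c,S)\ge h^2$ and $N(S,c)\le th$, and the share of $c$ is at least
$h/(h+t)$.

Now suppose that $b>h$. Since voter $s+1$ is assigned to $s$, the candidate
$c=s+1$ is not in $S$. The voters $s+1,\ldots,s+b-1$ prefer $c$ to $s$, and
hence to $S$. So $N(c,S)\ge b-1$ and $N(S,c)\le tb-(b-1)$. The share of $c$ is
at least $(b-1)/(tb)>(1-1/h)/t$.

For large $h$, both bounds exceed $\alpha$.
\end{proof}

For $t=1$ this says that every candidate may lose to some other candidate by an
arbitrarily large ratio. By Theorem~\ref{thm:main}, the same election has a
pair that loses to nobody.

We now turn to finding the set of Theorem~\ref{thm:main}. For fixed $t$ we can
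try all sets. When $t$ is part of the input, we use the fact that the proof
gives a set with a stronger property that can be checked locally along the
axis. No fixed point has to be computed.

\begin{theorem}\label{thm:alg}
Given an axis, an election with weak orders that are single-peaked on it, and
an integer $t\ge1$, a $1/t$-undominated set of size at most $t$ can be found in
polynomial time.
\end{theorem}
\begin{proof}
We may assume $t<m$, since otherwise we can output $C$. Say that a voter is
\emph{attached} to $s\in S$ if he or she strictly prefers $s$ to every other
member of $S$. Let $A(S)$ be the number of attached voters. Let $B(c,S)$ be the
number of voters who are attached to some $s$ and have $c\succ s$ or $c\sim s$.
Call $S$ \emph{certified} if
\[
  B(c,S)+(t-1)N(c,S)\le A(S)\qquad\text{for all }c\notin S.
\]
Since $N(S,c)\ge A(S)-B(c,S)$, a certified set is $1/t$-undominated.

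The set in the proof of Theorem~\ref{thm:main} is certified. Indeed, suppose
that $e$ is active and that $U_e$ meets $S$ but does not contain $c$. Then
$U_e$ contains exactly one member of $S$, so the voter of $e$ is counted in
$A(S)$ and not in $B(c,S)$. Such cuts have total weight at least
$H-T=(t-1)T\ge(t-1)N(c,S)$.

It remains to find a certified set. Write $S$ as $s_1<\cdots<s_k$, and pad this
sequence with dummies $s_{-1}=s_0=0$ and $s_{k+1}=s_{k+2}=m+1$, which every
voter puts below all real candidates. Because upper sets are intervals, the
following hold.
\begin{itemize}
\item A voter is attached to a real member $s_i$ exactly when
$s_i\succ s_{i-1}$ and $s_i\succ s_{i+1}$.
\item If $s_i<c<s_{i+1}$, a voter prefers $c$ to $S$ exactly when $c\succ s_i$
and $c\succ s_{i+1}$.
\item If $s_i<c<s_{i+1}$, every voter counted in $B(c,S)$ is attached to $s_i$
or to $s_{i+1}$.
\end{itemize}
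So for $0\le i\le k$, the quadruple $(s_{i-1},s_i,s_{i+1},s_{i+2})$ determines
$B(c,S)+(t-1)N(c,S)$ for all $c$ with $s_i<c<s_{i+1}$. Call the largest of
these numbers the \emph{cost} of the quadruple, or $0$ if there is no such $c$.
Call the number of voters attached to $s_{i+1}$ its \emph{value}, or $0$ if
$s_{i+1}$ is a dummy. The values sum to $A(S)$.

For each $a\in\{0,\ldots,n\}$, maximize $A(S)$ over the sets with
$1\le|S|\le t$ all of whose quadruples have cost at most $a$. This is a dynamic
program whose state consists of the last three entries of the sequence and the
number of real members used. If the maximum is at least $a$, the maximizing set
is certified. This happens for some $a$, since we can take $a=A(S)$ for the
certified set $S$ above.
\end{proof}

\subsection{Size Goes Up by a Constant Factor}\label{sec:tree}

Demange~\cite{demange} extended Black's guarantee of a weak Condorcet winner to
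trees. In this section the candidates are the vertices of a tree, and a vote is
\emph{single-peaked on the tree} if each of its nonempty upper sets is
connected.

For total orders, trees have the same guarantee $1/(t+1)$ as an axis. By the
standard separator argument for trees, there is a set $S$ of at most $t$
vertices whose deletion leaves no component with more than $n/(t+1)$ of the
voters' first choices. A voter who prefers $c$ to $S$ has his or her first
choice in the component of $c$. With ties, about twice as many candidates
suffice.

\begin{theorem}\label{thm:tree}
For every integer $k\ge2$, every election with weak orders that are
single-peaked on a tree has a $1/k$-undominated set of size at most $2k-1$. In
particular, it has a weakly Condorcet winning set of size at most three.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:fixed} with $M=k-1/(n+1)$, and root the tree. While the
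remaining tree has mass at least $1$, choose a deepest vertex whose remaining
subtree has mass at least $1$, add that vertex to a set $Z$, and delete the
subtree. Since $1\le M<k$, we have $1\le|Z|\le k-1$. Every component of the
original tree minus $Z$ has mass less than $1$. So $Z$ meets $W_e$ for every
active cut $e$.

Partition $[0,M)$ into half-open segments, one of length $x_c$ for each
candidate $c$, so that the segments of each component are consecutive. Choose
$\xi$ uniformly from $[0,1)$. Let $S$ consist of $Z$ and the candidates whose
segments contain one of $\xi,\xi+1,\ldots,\xi+k-1$. Then $|S|\le2k-1$.

Let $e$ be active. If $U_e$ meets $Z$, then it meets $S$ with probability
$1\ge x(U_e)$. Otherwise $U_e$ is empty or lies within one component. The
segments of a component contain at most one of the chosen points, so in this
case $U_e$ meets $S$ with probability exactly $x(U_e)$. The expectation of the
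quantity $H$ of Lemma~\ref{lem:count} is therefore at least
\[
  \sum_e q_e\,x(U_e)=\sum_{c\in C}x_c\,\ell(c)=MT.
\]
Fix an outcome with $H\ge MT$. For every challenger $c$,
\[
  N(S,c)\ge(M-1)N(c,S)>(k-1)N(c,S)-1,
\]
where the second inequality uses $N(c,S)\le n$. The counts are integers, so
$N(S,c)\ge(k-1)N(c,S)$.
\end{proof}

The loss of some constant factor cannot be avoided.

\begin{theorem}\label{thm:treelower}
Let $t$ be a positive multiple of $4$, and let $\alpha<12/(11t+12)$. There is
an election with top orders that are single-peaked on a tree that has no
$\alpha$-undominated set of size at most $t$.
\end{theorem}
\begin{proof}
Write $t=4p$, so that $\alpha<3/(11p+3)$, and let $L>t$ be an integer. Take a
path of $3p$ \emph{centers} and attach $L$ leaves to each. For each center $z$,
with leaves $d_j$ indexed modulo $L$, create the following voters.
\begin{itemize}
\item For each $j$, one voter with
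$z\succ d_j\succ d_{j+1}\succ\cdots\succ d_{j+L-1}\succ\rest$.
\item For each $j$, $2L$ voters with $d_j\succ\rest$.
\end{itemize}
All votes are single-peaked on the tree. Let $S$ consist of $u$ centers and
$\lambda$ leaves, where $1\le u+\lambda\le4p$. Every challenger $c$ has
$N(S,c)\le3pL+2L\lambda$.

Suppose that some center is not in $S$ and has at most one of its leaves in
$S$. Choose $j$ so that none of its leaves other than $d_j$ is in $S$, and let
$c=d_{j-1}$. Then $N(c,S)\ge(L-1)+2L$ and $N(S,c)\le11pL$. The share of $c$ is
at least $(3L-1)/(11pL+3L-1)$, which exceeds $\alpha$ for large $L$.

Otherwise $\lambda\ge2(3p-u)$. Together with $u+\lambda\le4p$ this gives
$u\ge2p$, and so $\lambda\le2p$. Any leaf $c\notin S$ has $N(c,S)\ge2L$ and
$N(S,c)\le7pL$. Its share is at least $2/(7p+2)>3/(11p+3)$.
\end{proof}

So for a share of $1/k$ on trees, $k-1$ candidates suffice without ties, while
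with ties the worst case needs between $12k/11-O(1)$ and $2k-1$. In particular,
Theorem~\ref{thm:main} does not extend to trees.

\subsection{Size Remains the Same}\label{sec:same}

We return to the axis. The lower bound of Theorem~\ref{thm:lower} uses ties in
last place. Ties in first place also cause abstentions, but they do not weaken
the guarantee for total orders.

\begin{theorem}\label{thm:bottom}
For every integer $t\ge1$, every election with single-peaked bottom orders has
a $1/(t+1)$-undominated set of size at most $t$. No smaller share can be
guaranteed, even for single-peaked total orders.
\end{theorem}
\begin{proof}
Let the first class of voter $v$ be $\{a_v,\ldots,b_v\}$. The
\emph{contribution} of $v$ to a real interval $[y,z]$ is the Lebesgue measure
of
\[
  \{\xi\in(0,1): y\le a_v+\xi\ \text{ and }\ b_v+\xi\le z\}.
\]
The \emph{worth} of the interval is the sum of all voters' contributions. It is
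continuous in $y$ and $z$, and it is $0$ when $y=z$.

Divide $[1,m+1]$ into cells $[y_i,y_{i+1}]$, where
$1=y_0\le y_1\le\cdots\le y_{t+1}=m+1$. Each voter contributes at most $1$ to
all cells together. The vectors of cell lengths form a $t$-dimensional simplex.
Let $K_i$ be the closed set of divisions in which cell $i$ has maximum worth.
Some cell of positive length always has maximum worth, so the KKM theorem gives
a division in which all cells have the same worth $g$. For $1\le j\le t$ put
$s_j=\min(\lfloor y_j\rfloor,m)$, and let $S=\{s_1,\ldots,s_t\}$.

Let $c\notin S$. None of $y_1,\ldots,y_t$ lies in $[c,c+1)$, so $[c,c+1]$ is
contained in one cell, say cell $i$. We have $s_i<c$ if $i\ge1$, and
$c<s_{i+1}$ if $i<t$.

Suppose that $v$ prefers $c$ to $S$. The smallest upper set of $v$ that
contains $c$ is an interval that contains $a_v$ and $b_v$ and misses $S$. Hence
$a_v\ge s_i+1>y_i$ if $i\ge1$, and $b_v+1\le s_{i+1}\le y_{i+1}$ if $i<t$. The
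inequalities $a_v\ge y_0$ and $b_v+1\le y_{t+1}$ always hold. So $v$
contributes $1$ to cell $i$, and $N(c,S)\le g$.

Next suppose that $v$ makes a positive contribution to another cell. If that
cell is to the left of cell $i$, then $b_v\le s_i<c$. If it is to the right,
then $c<s_{i+1}\le a_v$. In both cases $c$ is outside the first class of $v$,
and by single-peakedness $v$ ranks a member of $S$ at least as high as $c$. In
a bottom order, a candidate outside the first class is tied with nobody, so $v$
prefers $S$ to $c$. The other cells have total worth $tg$. Therefore
$N(S,c)\ge tg\ge t\,N(c,S)$.

For the last claim, take $t+1$ candidates and $t+1$ single-peaked total orders
with distinct first choices. A set of size at most $t$ omits a candidate, whose
share is at least $1/(t+1)$.
\end{proof}

\section{Related Work}\label{sec:related}

We take the four types of votes, and the approach of comparing each result with
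and without ties, from Fitzsimmons and Hemaspaandra~\cite{fh15}. The
observation that indifference can destroy the transitivity of a single-peaked
majority goes back at least to Fishburn~\cite{fishburn}, and it is discussed
for Lackner's model in~\cite{fh16,fl}. Single-peaked bottom orders are
single-plateaued, so the case $t=1$ of Theorem~\ref{thm:bottom} is classical
(see~\cite{fh16}).

McGarvey~\cite{mcgarvey} proved that unrestricted total orders induce every
majority graph, and $\Theta(m/\log m)$ voters are needed in the worst
case~\cite{stearns,em}. The closest result to Theorem~\ref{thm:graph} that we
know is due to Peters and Lackner~\cite{pl}. They prove McGarvey's theorem for
total orders that are single-peaked on a circle and deduce hardness of the
Kemeny rule there.

Condorcet winning sets were introduced by Elkind et al.~\cite{els}. For
unrestricted total orders, Charikar et al.~\cite{clrvw} showed that six
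candidates suffice, and Song et al.~\cite{snl} lowered this to five. For
single-peaked total orders, Aziz et al.~\cite{aefls} obtain locally stable
committees from quantiles of the peaks. Kavitha et al.~\cite{kms} use the same
comparison with abstentions as we do. They show that two alternatives suffice
in elections that arise from matching problems with weak orders, and they
propose studying ordinary elections with weak orders. Our results settle the
case in which such elections are single-peaked on an axis.

The plan of computing a fractional equilibrium and then rounding it comes from
Song et al.~\cite{snl}, who assume strict preferences. Rounding with equally
spaced points is systematic sampling~\cite{madow}. Pierczy\'nski and
Skowron~\cite{ps} round fractional committees along an ordering of the
candidates to obtain core-stable committees in restricted domains, including
domains with ties. Their guarantees, like those of~\cite{snl}, measure a
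deviating group against the whole electorate. To handle abstentions we also
need a lower bound on the number of voters who strictly oppose each challenger.
In Theorem~\ref{thm:main} this comes from the fact that the members of $S$
carry equal loads on disjoint sets of cuts.

\section{Conclusions and Future Work}\label{sec:open}

On a single-peaked axis, ties in last place allow every tournament to occur as
a majority graph. Yet even arbitrary single-peaked weak orders raise the
worst-case size of an $\alpha$-undominated set by exactly one, for every
$0<\alpha<1$, and bottom orders do not raise it at all.

Our bounds for trees are not tight. We do not know whether two candidates
always suffice for a weakly Condorcet winning set on a tree, or where between
$12/11$ and $2$ the asymptotic cost of ties lies. We also leave open the best
constant in the linear bound of Theorem~\ref{thm:graph}, and the complexity of
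manipulation, control, and bribery for rules that elect a winning pair.

\end{document}
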